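# IntervalMap: A Pseudo-Euclidean Embedding Technique That Preserves Most Distances Using Few Reference Objects

Claude

*Autonomous unpublished manuscript*

***Abstract*—*MetricMap* places an object in a pseudo-Euclidean space by comparing it with a few reference objects. We study how many reference objects are needed when the data fit such a space only approximately. Suppose that a database and its queries have an unknown embedding with distortion $D\le3$ in dimension $r$, and that the queries follow a distribution that can be sampled. Given $r,D,\varepsilon,\delta$, our polynomial-time algorithm, *IntervalMap*, selects $\tilde O(r/(\varepsilon^2\delta))$ reference objects and builds an embedding of dimension $\tilde O(r/\varepsilon^2)$. Its distortion is at most $(1+\varepsilon)D$ on all but an expected $\delta$ fraction of the object–object and query–object pairs. Neither bound depends on the size of the database, the spread of the distances, or any eigenvalue. For fixed $D>1$ and $\varepsilon$ with $(1+\varepsilon)D<3$, for $\delta\le1/20$, and for $r$ at least a constant times $\log(1/\delta)$, both bounds are optimal in the worst case up to polylogarithmic factors.**

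***Index Terms*—Distortion, embedding method, factorization norm, metric space, reference objects, similarity search.**

## I. Introduction

In similarity search over sequences, trees, or molecules, the dominant cost is the evaluation of the distance function $d$. A common remedy is to fix a small set of *reference objects*, compare every database object and every query with these only, and estimate the remaining distances from the results. The estimates are especially convenient when they are distances between short vectors, which can then be indexed or clustered.

### A. The *MetricMap* Algorithm

Wang, Wang, Shasha, and Zhang [1] proposed to take these vectors in a pseudo-Euclidean space $R^{p,q}$. This is $R^{p+q}$ with the squared distance

$$\|a-b\|^2=\sum_{i\le p}(a_i-b_i)^2-\sum_{i>p}(a_i-b_i)^2 .$$

Their algorithm diagonalizes the inner product matrix of a sample and retains the dominant eigenvalues. It then obtains the image of any other object by solving a linear system in the squared distances to the reference objects.

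The error bounds for this last step [1, Theorems 3–5] assume that the object is exactly embeddable and is close to a database object. They also depend on the smallest nonzero eigenvalue and on the norm of an inverse submatrix. For unembeddable objects, [1] gives a formula but no error bound.

We say that $f$ has *distortion* $D$ if, for all $x,y$,

$$d(x,y)^2\le\|f(x)-f(y)\|^2\le D^2d(x,y)^2. \tag{1}$$

A basic question is therefore left open. If some embedding of dimension $r$ has distortion $D$, can a few reference objects achieve nearly the same distortion? The difficulty is that (1) confines each hidden squared distance only to an interval, and values taken from different intervals need not fit together.

*Example 1:* Suppose that every entry of a rank-one matrix $A$ is known to lie in $[1,2]$. With one reference object $O$, the linear estimate of $A(x,y)$ is $A(x,O)A(O,y)/A(O,O)$. The admissible values $2,2,1$ give $4$, and the admissible values $1,1,2$ give $1/2$. □

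### B. Results

We answer the question affirmatively for all but a $\delta$ fraction of the pairs. Throughout, $\tilde O$ hides powers of $\log(r/(\varepsilon\delta))$.

1) For $1\le D\le3$, *IntervalMap* achieves distortion $(1+\varepsilon)D$ on all but an expected $\delta$ fraction of the pairs. It uses $\tilde O(r/(\varepsilon^2\delta))$ reference objects and $\tilde O(r/\varepsilon^2)$ dimensions (Theorem 7). Queries are covered if they come from a distribution that can be sampled.

2) Fix $D>1$. For $\delta\le1/20$ and $r$ at least a constant times $\log(1/\delta)$, every method with distortion below 3 needs $\Omega(r/(\delta\log(1/\delta)))$ reference objects in the worst case. It needs $\Omega(r)$ dimensions if it outputs an embedding (Theorems 8 and 9).

Distortion below 3 is the range of interest. At distortion 3, the triangle inequality already estimates most distances in every metric space, as recalled next.

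## II. Related Work

### A. Methods Based on Reference Objects

Kleinberg, Slivkins, and Wexler [2] introduced the guarantee that we use, in which a $\delta$ fraction of the pairs may be lost. In any metric space, $\tilde O(1/\delta)$ random reference objects estimate the other pairs within a factor of 3. For a factor of $1+\varepsilon$, they use a number of reference objects that is exponential in the doubling dimension. Abraham *et al.* [3] obtained Euclidean embeddings with distortion $O(\log(1/\delta))$ in the same model. These guarantees do not compare the output with the best embedding of the given data.

The linear step of *MetricMap* is a form of the Nyström method for indefinite matrices, studied in [4]–[6]. The guarantees there concern exact low rank or a matrix norm of the error, as do those of Indyk *et al.* [7] for distance matrices. For entrywise error, the classical maximum-volume bound [8] loses a factor of $(r+1)^2$. Matrix completion [9] controls the loss on most entries. However, it samples scattered pairs and does not by itself give an image to a new query.

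### B. Embedding Methods

Deng *et al.* studied the choice of eigenvalues in pseudo-Euclidean scaling [10] and random projections of pseudo-Euclidean vectors [11]. Muravya, Bespalov, and Vozianova [12] bounded the worst-case dimension of pseudo-Euclidean embeddings with relative error. They showed that it is linear in the number of objects below distortion 3, and they too combine a factorization norm with a random projection. Their constructions start from the full distance matrix.

Our proof borrows several ideas. The square root of a covariance matrix serves as a learned kernel in [13] and as a preconditioner in [14]. Our count of updates is in the style of the mistake bounds of online matrix prediction [15]. The projection of a new object is the randomized relaxation method of [16]. The recursion in Section III-C resembles a semi-separated pair decomposition [17].

Section III develops the theory. Section IV assembles the algorithm and proves its guarantee. Section V gives the lower bounds, and Section VI lists the remaining questions.

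## III. The Theory Underlying *IntervalMap*

Section III-B converts the distances to intervals in $[0,1]$. Section III-C shows that a matrix of small factorization norm passes through these intervals. Section III-D uses this fact to assign vectors to the database objects, and Section III-E assigns a matching vector to a new object.

### A. Notation and Basic Definitions

Let $(U,d)$ be a countable pseudometric space. The database $X$ is a list of $N$ objects of $U$, and $\mu$ is the uniform distribution on it. Queries follow a distribution $\nu_Q$ on $U$; if there are no queries, put $\nu_Q=\mu$. Let $\nu=(\mu+\nu_Q)/2$.

Until Section V, we assume that an unknown map $f$ from $U$ to a pseudo-Euclidean space of dimension at most $r$ satisfies (1), with $1\le D\le3$. Put $M(x,y)=\|f(x)-f(y)\|^2$. Expanding the square shows that $M$ has rank at most $r+2$.

We write $|a|$ and $\langle a,b\rangle$ for the Euclidean norm and inner product, and $A\circ B$ for the entrywise product. The trace, Frobenius, and operator norms are $\|A\|_{\rm tr}$, $\|A\|_F$, and $\|A\|_{\rm op}$. The letter $C$ denotes absolute constants, and $\log$ has base 2.

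*Definition 1:* The *factorization norm* $\gamma_2(A)$ is the minimum of $\max_x|a_x|\cdot\max_y|b_y|$ over all Euclidean vectors with $A(x,y)=\langle a_x,b_y\rangle$.

It is a norm, and [18]

$$\gamma_2(A)=\max_{|a|=|b|=1}\|\mathrm{diag}(a)\,A\,\mathrm{diag}(b)\|_{\rm tr}. \tag{2}$$

Since $\|B\|_{\rm tr}\le\sqrt{\mathrm{rank}\,B}\,\|B\|_F$, it follows that

$$\gamma_2(A)\le\sqrt{\mathrm{rank}\,A}\;\max_{x,y}|A(x,y)|. \tag{3}$$

The definition gives $\gamma_2(A\circ B)\le\gamma_2(A)\gamma_2(B)$. Deleting or repeating rows or columns, or padding with zeros, does not increase $\gamma_2$. For a block-diagonal matrix, $\gamma_2$ is the maximum over the blocks.

We use two further published results.

(P1) [19]–[21] Every pseudometric on $n\ge2$ points has a map $\beta$ into Euclidean space of dimension $O(\log n)$ with $d(x,y)\le|\beta(x)-\beta(y)|\le C(\log n)\,d(x,y)$. It can be found in expected polynomial time.

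(P2) [21], in its standard Gaussian form. Let $\Pi$ have $m$ rows and independent normal entries of mean 0 and variance $1/m$. For fixed $a,b$ and $0<\theta<1$, the probability that $|\langle\Pi a,\Pi b\rangle-\langle a,b\rangle|>\theta|a||b|$ is at most $4e^{-\theta^2m/C}$.

### B. From Distances to Intervals

Draw a list $L$ of $n_0\ge2$ reference objects independently from $\nu$. For $x\in U$, let $\pi(x)$ be a nearest object of $L$, and let $h_x=d(x,\pi(x))$. Apply (P1) to $L$ and put

$$\xi_x=\sqrt{27}\,\big(\beta(\pi(x)),h_x,0\big),\qquad \zeta_y=\sqrt{27}\,\big(\beta(\pi(y)),0,h_y\big),$$

$$E(x,y)=|\xi_x-\zeta_y|^2 .$$

These vectors have dimension $\kappa=O(\log n_0)$. Call an ordered pair $(x,y)$ *regular* if $h_x\le d(x,y)$.

*Theorem 1:* All pairs satisfy $E(x,y)\ge9d(x,y)^2$. Regular pairs satisfy $E(x,y)\le\Lambda d(x,y)^2$, where $54\le\Lambda=O(\log^2n_0)$. For fixed $x$ and an independent $y\sim\nu$, the pair is regular with probability at least $1-1/n_0$.

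*Proof:* Write $d=d(x,y)$. Squaring $d\le h_x+d(\pi(x),\pi(y))+h_y$ and applying the Cauchy–Schwarz inequality gives the first claim. For a regular pair, $h_y\le d+h_x\le2d$, so $d(\pi(x),\pi(y))\le4d$. Then (P1) gives the second claim. If the pair is not regular, $y$ is strictly the closest to $x$ among $n_0+1$ independent draws from $\nu$. This has probability at most $1/(n_0+1)$. □

Define

$$I(x,y)=\left[\frac{d(x,y)^2}{E(x,y)},\ \frac{D^2d(x,y)^2}{E(x,y)}\right],\qquad R(x,y)=\frac{M(x,y)}{E(x,y)},$$

with $0/0=0$. Then $R(x,y)\in I(x,y)\subseteq[0,1]$. The matrix $R$ is hidden. Once $x$ and $y$ have been compared with $L$, one further distance calculation reveals $I(x,y)$.

### C. The Norm of the Ratio Matrix

Division by $E$ destroys low rank, but we show that it keeps $\gamma_2$ small.

In this subsection, $\xi_x$ and $\zeta_y$ are arbitrary points of $R^\kappa$, indexed by finitely many rows and by at most $k$ columns, where $k\ge2$. We put $E(x,y)=|\xi_x-\zeta_y|^2$. The matrix $M$ is any matrix of rank at most $\rho$, where $\rho\ge1$, with $|M|\le E$ entrywise. As before, $R=M/E$.

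*Theorem 2:* Suppose that all row points, or all column points, lie in a ball of radius $\Delta>0$. Suppose also that $|\xi_x-\zeta_y|\ge\Delta/(2k)$ for all $x,y$. Then $\gamma_2(R)\le C\sqrt\rho\,\kappa\log k$.

*Proof:* Let the row points lie in the ball, centered at the origin; the other case is symmetric. Split $R$ into two blocks.

i) *Columns with $|\zeta_y|\ge4\Delta$.* The matrix $M(x,y)/|\zeta_y|^2$ has rank at most $\rho$ and entries of size at most $25/16$. Moreover,

$$\frac{|\zeta_y|^2}{E(x,y)}=\sum_{n\ge0}\Theta(x,y)^n,\qquad \Theta(x,y)=\frac{2\langle\xi_x,\zeta_y\rangle-|\xi_x|^2}{|\zeta_y|^2}.$$

We have $\gamma_2(\Theta)\le1/2+1/16$. By (3) and the product rule, this block has norm at most $(25/7)\sqrt\rho$.

ii) *Columns with $|\zeta_y|<4\Delta$.* For $\tau>0$, let $K_\tau(x,y)=e^{-\tau E(x,y)}$ and

$$\phi_z(\xi)=(4\tau/\pi)^{\kappa/4}e^{-2\tau|\xi-z|^2}.$$

Then $K_\tau(x,y)=\int\phi_z(\xi_x)\phi_z(\zeta_y)\,dz$. As a function of $z$, $\phi_z(\xi)^2$ is the Gaussian density with center $\xi$ and variance $1/(8\tau)$ in each coordinate. Thus $\gamma_2(K_\tau)\le1$. Since $|M|\le25\Delta^2$ on this block, (3) gives

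$$\gamma_2(M\circ K_\tau)\le25\Delta^2\sqrt\rho. \tag{4}$$

For a second bound, fix unit vectors $a,b$. The matrix

$$B_z(x,y)=a_x\phi_z(\xi_x)\,M(x,y)\,\phi_z(\zeta_y)b_y$$

has rank at most $\rho$. From $|M(x,y)|\le2|\xi_x-z|^2+2|\zeta_y-z|^2$, we see that $\|B_z\|_F$ is at most

$$2\Big(\sum_xa_x^2\phi_z(\xi_x)^2|\xi_x-z|^4\Big)^{1/2}\Big(\sum_yb_y^2\phi_z(\zeta_y)^2\Big)^{1/2}$$

plus the same expression with rows and columns exchanged.

The fourth moment of the Gaussian about its center is $\kappa(\kappa+2)/(8\tau)^2$. The Cauchy–Schwarz inequality therefore gives $\int\|B_z\|_F\,dz\le(\kappa+1)/(2\tau)$. Since $\int B_z\,dz=\mathrm{diag}(a)(M\circ K_\tau)\mathrm{diag}(b)$, (2) yields

$$\gamma_2(M\circ K_\tau)\le\sqrt\rho\,(\kappa+1)/(2\tau). \tag{5}$$

Now put $\tau_1=4k^3/\Delta^2$ and write

$$R=\int_0^{\tau_1}M\circ K_\tau\,d\tau+R\circ K_{\tau_1}.$$

The last term has rank at most $k$ and entries of size at most $e^{-k}$, so its norm is at most 1. Use (4) for $\tau\le\Delta^{-2}$ and (5) for larger $\tau$. The integral then has norm at most $25\sqrt\rho+\frac12\sqrt\rho\,(\kappa+1)\ln(4k^3)$. □

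*Theorem 3:* With no condition on the positions of the points, and for any number of rows,

$$\gamma_2(R)\le C\sqrt\rho\,\kappa\log^2k.$$

*Proof:* Add a coordinate that is zero on the rows and takes distinct small positive values on the columns. This increases $E$, and the new ratio matrix tends to $R$ as these values tend to zero. We may therefore assume that the column points are distinct and that $E>0$.

Consider a submatrix with $k'\le k$ columns. If $k'\le3$, its norm is at most $\sqrt3$ by (3).

Otherwise, join pairs of column points one at a time, in order of increasing distance. Stop when some connected component $Y_1$ first has at least $k'/3$ points. Let $w$ be the length of the last edge, and let $Y_2$ contain the other columns. Both sets have at most $2k'/3$ points. The diameter of $Y_1$ is at most $(k-1)w$, and its distance from $Y_2$ is at least $w$.

Let $X_1$ contain the rows within distance $w/2$ of $Y_1$, and let $X_2$ contain the other rows. Both $X_1$ and $Y_1$ lie in a ball of radius $kw$. All distances in the blocks $X_1\times Y_2$ and $X_2\times Y_1$ are at least $w/2$. Theorem 2 applies to each of these blocks with $\Delta=kw$.

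What remains is block diagonal, with blocks $X_1\times Y_1$ and $X_2\times Y_2$. Its norm is the larger of their norms. The recursion has depth $O(\log k)$, and each level adds $O(\sqrt\rho\,\kappa\log k)$. □

We return to the matrix $R$ of Section III-B. Every submatrix with rows in $X$ and at most $k$ distinct columns in $U$ has norm at most

$$\gamma=C\sqrt r\,\log n_0\,\log^2k. \tag{6}$$

We take $C$ large enough that $\gamma\ge1$.

### D. Projection of Database Objects

Fix $L$, $\beta$, and a nonempty part $X'$ of the database with $n$ objects. Each object $y\in U$ defines a box

$$\mathcal B_y=\{z\in R^{X'}:\ \sqrt n\,z(x)\in I(x,y)\text{ for all }x\in X'\}.$$

It contains $z_y^*=R(\cdot,y)/\sqrt n$, and all of its points satisfy $|z|\le1$. Put

$$J=\lceil\log k\rceil+1,\qquad\sigma=J\gamma/\sqrt k,\qquad\sigma_j=2^j\sigma\quad(0\le j<J).$$

For a positive semidefinite $n\times n$ matrix $S$, define

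$$G(S)=\sum_{j<J}\sigma_j(S+\sigma_j^2)^{-1}.$$

Here and below, a scalar added to a matrix stands for that multiple of the identity.

If $0\preceq S\preceq k$, then for every $i<J$,

$$\sum_{i\le j<J}\sigma_j(S+\sigma_j^2)^{-1}\succeq\tfrac14\,(S^{1/2}+\sigma_i)^{-1}. \tag{7}$$

To see this, take an eigenvalue $\lambda$ of $S$ and the least $j\ge i$ with $\sigma_j\ge\sqrt\lambda$. It exists because $\sigma_{J-1}\ge k\sigma\ge\sqrt k$. The corresponding term is at least $1/(2\sigma_j)$, and $\sigma_j\le\max(\sigma_i,2\sqrt\lambda)$.

We start from $S=0$ and present reference objects to the procedure in Fig. 1. It selects the point of the box that agrees best with the points selected earlier.

```
Procedure Absorb
Input: a matrix S and an object y.
Output: the updated matrix S.
1. find z in the box B_y minimizing l = <z, G(S) z>;
2. if l <= 2σ then return S;
3. S := S + (σ/l) z z^T;
4. go to Step 1;
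```

Fig. 1. Algorithm for incorporating a reference object.

*Theorem 4:* On any sequence of at most $k$ objects, Absorb makes at most $k$ updates in total. At all times, $\mathrm{rank}\,S\le k$, $S\preceq k$, and $\mathrm{tr}\,S^{1/2}\le4\sigma k$.

*Proof:* Consider the first $t$ updates, $S_s=S_{s-1}+c_sz_sz_s^T$, where $c_s=\sigma/\ell_s<1/2$ and $\ell_s$ is the minimum found in Step 1. Fix $j$ and put $A_s=(S_s+\sigma_j^2)^{-1}$. Since $\sigma_jA_{s-1}\preceq G(S_{s-1})$,

$$c_s\langle z_s,A_{s-1}z_s\rangle\le\sigma/\sigma_j=2^{-j}. \tag{8}$$

The Sherman–Morrison formula now gives

$$c_sA_{s-1}z_sz_s^TA_{s-1}\preceq2(A_{s-1}-A_s).$$

Sum over $s$ and use $A_0=\sigma_j^{-2}$. This shows that the matrix with columns $\sqrt{c_s}\,\sigma_jA_{s-1}z_s$ has operator norm at most $\sqrt2$. Adding these matrices over $j$, we find that the matrix $W$ with columns $\sqrt{c_s}\,G(S_{s-1})z_s$ satisfies $\|W\|_{\rm op}\le\sqrt2J$.

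Let $z_s^*$ be the hidden vector of the object being processed at update $s$. It lies in the box over which $z_s$ is optimal, so

$$\ell_s\le\langle G(S_{s-1})z_s,z_s^*\rangle.$$

Let $Z$ have columns $\sqrt{c_s}\,z_s^*$. By (2) and (6), $\|Z\|_{\rm tr}\le\gamma(\sum_sc_s)^{1/2}\le\gamma\sqrt{t/2}$. Therefore

$$t\sigma=\sum_sc_s\ell_s\le\mathrm{tr}(W^TZ)\le\|W\|_{\rm op}\|Z\|_{\rm tr}\le J\gamma\sqrt t=\sigma\sqrt{kt}.$$

Thus $t\le k$. The bounds $\mathrm{rank}\,S\le k$ and $S\preceq k$ follow.

By (7), $(S+\sigma^2)^{-1/2}\preceq4\sqrt2\,G(S)$. The function $\mathrm{tr}\,(S+\sigma^2)^{1/2}$ is concave, so an update increases it by at most

$$\tfrac12c_s\langle z_s,(S_{s-1}+\sigma^2)^{-1/2}z_s\rangle\le3\sigma.$$

Hence $\sum_\lambda(\sqrt{\lambda+\sigma^2}-\sigma)\le3\sigma k$, where the sum is over the nonzero eigenvalues of $S$. There are at most $k$ of them, so $\sum_\lambda\sqrt\lambda\le4\sigma k$. □

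Choose $t$ uniformly from $\{1,\ldots,k\}$. Absorb $t-1$ independent draws from $\nu$, and let $S$ be the result. Write $S^{1/2}=\Phi\Phi^T$, where $\Phi$ has $k$ columns. For $x\in X'$, let $u(x)\in R^k$ be $\sqrt n$ times row $x$ of $\Phi$. By Theorem 4,

$$\bar u:=\frac1n\sum_{x\in X'}|u(x)|^2\le4\sigma k. \tag{9}$$

We measure the quality of a vector $v$ as a representative of $y$ by the convex function

$$\mathcal L_y(v)=\frac1n\sum_{x\in X'}\mathrm{dist}\big(\langle u(x),v\rangle,I(x,y)\big)^2=\mathrm{dist}(\Phi v,\mathcal B_y)^2.$$

The next theorem says that objects not yet seen have good representatives.

*Theorem 5:* For every $S$ obtained in this way and every $y\in U$, there is a vector $v_y^*$ with $|v_y^*|^2\le22\sigma$. These vectors can be chosen so that $\mathbb E\,\mathcal L_y(v_y^*)\le66\sigma^2$, where the expectation is over $S$ and an independent $y\sim\nu$.

*Proof:* Suppose that absorbing $y$ next would take $g$ updates and turn $S$ into $S'$. By Theorem 4, $g\le k$. Let $i\ge0$ be least with $2^i\ge g$. Then $i<J$ and $2^i\le1+2g$.

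By (8), each update increases $S+\sigma_j^2$ by a factor of at most $1+2^{-j}$ in the semidefinite order. Thus $S'+\sigma_j^2\preceq e(S+\sigma_j^2)$ for $j\ge i$. Together with (7), this gives

$$G(S')\succeq\frac1{4e}(S^{1/2}+\sigma_i)^{-1}.$$

When Absorb returns, some $z\in\mathcal B_y$ satisfies $\langle z,G(S')z\rangle\le2\sigma$. Put $w=(S^{1/2}+\sigma_i)^{-1}z$ and $v_y^*=\Phi^Tw$. Then

$$|v_y^*|^2+\sigma_i|w|^2=\langle z,w\rangle\le8e\sigma\le22\sigma.$$

Since $z-\Phi v_y^*=\sigma_iw$, we obtain

$$\mathcal L_y(v_y^*)\le22\sigma\sigma_i\le22(1+2g)\sigma^2.$$

Finally, $g$ is distributed as the number of updates caused by the $t$th of $k$ independent draws from $\nu$. These $k$ numbers sum to at most $k$, and $t$ is uniform. Hence $\mathbb Eg\le1$. □

### E. Projection of New Objects

It remains to find a good representative without comparing $y$ with all of $X'$. Draw reference objects $x_1,\ldots,x_k$ independently from $X'$, with probabilities proportional to $|u(x)|^2$. The same objects serve for every $y$.

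Start from $v_0=0$. To obtain $v_i$, project $v_{i-1}$ onto the slab

$$\{v:\langle u(x_i),v\rangle\in I(x_i,y)\},$$

and then onto the ball $|v|^2\le22\sigma$. Let $v(y)$ be the average of $v_0,\ldots,v_{k-1}$. If $\bar u=0$, simply put $v(y)=0$.

*Theorem 6:* We always have $|v(y)|^2\le22\sigma$. For an independent $y\sim\nu$, we have $\mathbb E\,\mathcal L_y(v(y))\le440\sigma^2$.

*Proof:* The first claim is clear. If $\bar u=0$, then $\mathcal L_y$ is constant, and (10) below holds trivially. Otherwise, fix $S$ and $y$, and write $v^*=v_y^*$.

Consider step $i$ with $x_i=x$. Let $a=\langle u(x),v_{i-1}\rangle$ and $a^*=\langle u(x),v^*\rangle$. Let $a+b$ and $a^*+b^*$ be their nearest points in $I(x,y)$. The nearest-point property gives $b(a^*+b^*-a-b)\ge0$, and so

$$2b(a-a^*)+b^2\le2bb^*-b^2\le2b^{*2}-b^2/2.$$

The projection onto the slab adds $b\,u(x)/|u(x)|^2$. The projection onto the ball does not increase the distance to $v^*$. Therefore

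$$|v_i-v^*|^2-|v_{i-1}-v^*|^2\le\frac{2b^{*2}-b^2/2}{|u(x)|^2}.$$

The object $x$ is drawn with probability $|u(x)|^2/(n\bar u)$. For objects with $u(x)=0$ we have $b=b^*$, so the numerator is nonnegative and may be included in the average. The expected change is thus at most

$$\big(2\mathcal L_y(v^*)-\tfrac12\mathbb E\,\mathcal L_y(v_{i-1})\big)/\bar u.$$

Sum over $i$, and use convexity and (9). With the expectation taken over $x_1,\ldots,x_k$,

$$\mathbb E\,\mathcal L_y(v(y))\le4\mathcal L_y(v^*)+2\bar u|v^*|^2/k\le4\mathcal L_y(v^*)+176\sigma^2. \tag{10}$$

Averaging over $S$ and $y$ and applying Theorem 5 completes the proof. □

## IV. Query Processing Algorithms

### A. The Embedding Phase

Let $0<\varepsilon\le1$ and $0<\delta\le1/2$. Put

$$\omega=\log\frac r{\varepsilon\delta},\quad\delta'=\frac\delta{16},\quad n_0=\Big\lceil\frac1{\delta'}\Big\rceil,\quad n_1=\Big\lceil\log\frac1{\delta'}\Big\rceil,\quad\eta=\frac\varepsilon{6\Lambda}.$$

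Take $k=\lceil Cr\varepsilon^{-2}\delta^{-1}\omega^{12}\rceil$. By (6), $\sigma^2=O(r\omega^2\log^6k/k)$. Also $\eta^{-2}=O(\varepsilon^{-2}\omega^4)$. Hence, for a large enough $C$,

$$880\sigma^2\le\eta^2\delta'. \tag{11}$$

*IntervalMap* proceeds in five steps.

1) Construct $L$ and $E$ as in Section III-B.

2) Starting with $X'=X$, run the constructions of Sections III-D and III-E for $n_1$ rounds, with fresh samples in each round. After a round, the objects with $|u(x)|^2\le8\sigma k$ are *settled* and leave $X'$. By (9), at least half of $X'$ leaves. Stop early if $X'$ is empty.

3) Allot one block of $k$ coordinates to each round. A settled object keeps its vector $u(x)$ in the block of the round that settled it, with zeros elsewhere. An unsettled object gets $u(x)=0$. For any $y$, let $v(y)$ be the concatenation of its vectors from all rounds. Now $|u(x)|^2\le8\sigma k$ and $|v(y)|^2\le22\sigma n_1$. Scale $u$ and $v$ by reciprocal constants so that both squared norms are at most $\Gamma=14J\gamma\sqrt{n_1}$.

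4) Append $N$ coordinates, with unit vectors $e_x$. For database objects, put

$$\tilde u(x)=\Big(u(x),-\frac{\langle u(x),v(x)\rangle}{\sqrt\Gamma}\,e_x\Big),\qquad\tilde v(x)=\big(v(x),\sqrt\Gamma\,e_x\big).$$

For a query, put $\tilde v(Q)=(v(Q),0)$. All squared norms are at most $2\Gamma$. We have $\langle\tilde u(x),\tilde v(x)\rangle=0$, and all other products $\langle u(x),v(y)\rangle$ are unchanged. Draw $\Pi$ as in (P2), with $m_0=\lceil C\Gamma^2\eta^{-2}\log(1/\delta')\rceil$ rows.

5) Put

$$a(x)=(|\xi_x|^2,1,-2\xi_x)\otimes\Pi\tilde u(x),\qquad b(y)=(1,|\zeta_y|^2,\zeta_y)\otimes\Pi\tilde v(y).$$

These vectors have dimension $m=(\kappa+2)m_0$, and

$$T(x,y):=\langle a(x),b(y)\rangle=E(x,y)\,\langle\Pi\tilde u(x),\Pi\tilde v(y)\rangle.$$

Equip $R^m\times R^m$ with the quadratic form $\|(a,b)\|^2=-\langle a,b\rangle/(2-\varepsilon)$. This form has signature $(m,m)$. The image of a database object is $F(x)=(a(x),b(x))$.

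### B. The On-Line Search Phase

A query $Q$ is compared with $L$ and with the objects $x_1,\ldots,x_k$ of each round. These distances determine $b(Q)$. The image of the query is $F(Q)=(0,2b(Q))$.

*Theorem 7:* Suppose that $(U,d)$ embeds with distortion $D\in[1,3]$ in a pseudo-Euclidean space of dimension at most $r$. Then *IntervalMap* has the following properties.

i) It uses $O(r\varepsilon^{-2}\delta^{-1}\omega^{13})$ reference objects. Every distance that it evaluates involves one of them.

ii) The target dimension is $O(r\varepsilon^{-2}\omega^{15})$.

iii) Let $x\sim\mu$, and let $y$ be an independent database object drawn from $\mu$ or an independent query drawn from $\nu_Q$. With probability at least $1-\delta$, over $x$, $y$, and the choices of the algorithm,

$$d(x,y)^2\le\|F(x)-F(y)\|^2\le(1+\varepsilon)^2D^2d(x,y)^2. \tag{12}$$

iv) The embedding phase takes expected time polynomial in $N$ and $r/(\varepsilon\delta)$. Embedding a query takes time polynomial in $r/(\varepsilon\delta)$ alone. Here convex quadratic programs and eigendecompositions are treated as exact polynomial-time operations.

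*Proof:* There are at most $n_0+2kn_1$ reference objects, which gives i). Since $\Gamma^2=O(r\omega^9)$, we have $m_0=O(r\varepsilon^{-2}\omega^{14})$, which gives ii). By Theorem 4, a round solves at most $2k$ quadratic programs. A query involves none of the $N$ appended coordinates. This gives iv).

For iii), call $(x,y)$ *accurate* if it is regular, $x$ is settled, and $\langle u(x),v(y)\rangle$ is within $\eta$ of $I(x,y)$. First draw $(x,y)$ from $\mu\times\nu$. Each of the first two conditions fails with probability at most $\delta'$.

Round $i$ involves at most $2^{1-i}N$ objects. Apply Theorem 6 conditionally on the earlier rounds, and then Markov's inequality. The probability that $x$ is settled but the third condition fails is at most

$$\sum_i2^{1-i}\cdot440\sigma^2/\eta^2\le\delta'$$

by (11). Since $\nu=(\mu+\nu_Q)/2$, a pair is inaccurate with probability at most $6\delta'$ under either $\mu\times\mu$ or $\mu\times\nu_Q$. By (P2), $\Pi$ changes any given product $\langle\tilde u,\tilde v\rangle$ by more than $\eta$ with probability at most $\delta'$.

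There are two cases. Write $d=d(x,y)$.

*Two database objects.* If they are the same entry of $X$, (12) is trivial. Otherwise, the definition of the form gives

$$(1-\varepsilon/2)\|F(x)-F(y)\|^2=\frac{T(x,y)+T(y,x)}2-\frac{T(x,x)+T(y,y)}2.$$

Except with probability $12\delta'+4\delta'=\delta$, both $(x,y)$ and $(y,x)$ are accurate and $\Pi$ preserves all four products to within $\eta$. Then $T(x,y)$ and $T(y,x)$ are within $2\eta\Lambda d^2$ of $[d^2,D^2d^2]$. Also,

$$|T(x,x)|\le\eta E(x,x)=54\eta h_x^2\le\eta\Lambda d^2,$$

and the same holds for $T(y,y)$.

*A database object and a query.* Here

$$(1-\varepsilon/2)\|F(x)-F(y)\|^2=T(x,y)-T(x,x)/2.$$

The same estimates hold except with probability $8\delta'$.

In both cases the right-hand side is within $3\eta\Lambda d^2=\varepsilon d^2/2$ of $[d^2,D^2d^2]$. Since $(1+\varepsilon/2)/(1-\varepsilon/2)\le(1+\varepsilon)^2$, (12) follows. □

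To process a range query with radius $t$, return the objects $x$ with $\|F(Q)-F(x)\|^2\le(1+\varepsilon)^2D^2t^2$. Apart from at most $\delta N$ exceptions in expectation, every object within distance $t$ is returned, and no object beyond $(1+\varepsilon)Dt$ is returned. The radius may depend on the query.

*Remark 1:* Theorem 4 is deterministic. If a round ever makes more than $k$ updates, the algorithm can stop with a proof that no embedding of dimension $r$ has distortion $D$.

## V. Performance Evaluation

We evaluate *IntervalMap* by comparing its costs with lower bounds; no experiments are reported. Both bounds use the following metrics, a grouped version of the standard bipartite examples for distortion 3 (cf. [12]).

There are $g$ groups, each with $s$ left objects and $s$ right objects. The distance between a left and a right object of the same group is 1 or 3, according to an independent fair bit. All other distances between distinct objects are 2. The triangle inequality could fail only in a triangle with sides $1,1,3$. No such triangle exists, because the sides of odd length form a bipartite graph.

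### A. Number of Reference Objects

We allow a competing method to choose its reference objects adaptively from the database. It learns their distances to all database objects and may then output arbitrary estimates.

*Theorem 8:* For each $D>1$ there are constants $c_D,C_D>0$ with the following property. Let $\delta\le1/16$, $r\ge C_D\log(1/\delta)$, and $1\le D'<3$. Suppose that a randomized method, on every database that embeds with distortion $D$ in dimension $r$, gives estimates in $[d,D'd]$ for all but an expected $\delta$ fraction of the pairs. Then its worst-case number of reference objects is at least

$$\frac{c_D\,r}{\delta\log(1/\delta)}.$$

This holds for arbitrarily large databases.

*Proof:* Let $g=\lfloor1/(8\delta)\rfloor\ge2$. Denote object $i$ of group $a$ by $(a,i)$. Within group $a$, write the squared distances as $4+B_a(i,j)$. The matrix $B_a$ is symmetric, has order $2s$, and has entries of size at most 5.

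Choose unit vectors $w_1,\ldots,w_g$ in dimension $\kappa'=O(\theta^{-2}\log g)$ with $|\langle w_a,w_b\rangle|\le\theta$ for $a\ne b$. Random sign vectors, normalized, have this property. Put

$$M'\big((a,i),(b,j)\big)=4+\langle w_a,w_b\rangle\,\frac{B_a(i,j)+B_b(i,j)}2.$$

This matrix is symmetric and has zero diagonal. It equals $d^2$ within groups and lies in $[4-5\theta,4+5\theta]$ between groups. Its rank is at most $1+4s\kappa'$, because

$$\langle w_a,w_b\rangle B_a(i,j)=\langle w_a\otimes B_a(i,\cdot),\,w_b\otimes e_j\rangle,$$

and the other term is the transpose of this one.

Diagonalizing $-M'/2$ and using it as an inner product matrix gives pseudo-Euclidean vectors with squared distances $M'$. For $\theta$ small enough in terms of $D$, a rescaling has distortion at most $D$. Take $s=\lfloor(r-1)/(4\kappa')\rfloor$, which is positive for a suitable $C_D$. The dimension is then at most $r$.

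A reference object reveals at most $s$ of the $gs^2$ bits. With at most $gs/4$ reference objects, at least $3gs^2/4$ bits remain independent and fair. No estimate lies in both $[1,D']$ and $[3,3D']$. Each such bit therefore causes two ordered pairs to fail with probability at least $1/2$. The expected fraction of failing pairs is at least

$$\frac{3gs^2/4}{(2gs)^2}=\frac3{16g}>\delta.$$

Thus more than $gs/4$ reference objects are needed, which is the stated bound. Repeating all objects equally often gives arbitrarily large pseudometric databases to which the same argument applies. □

### B. Dimension of the Target Space

*Theorem 9:* There is an absolute constant $c>0$ with the following property. For all $r\ge1$ and $1\le D'<3$, some database embeds isometrically in dimension $r$, while every pseudo-Euclidean embedding with distortion $D'$ on all but a $1/20$ fraction of its pairs has dimension at least $cr$.

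*Proof:* Take $g=1$ and $s=\lfloor(r+1)/2\rfloor$. Any metric on $2s$ objects embeds isometrically in dimension $2s-1\le r$ [1, Theorem 1]. By decreasing $c$, we may assume that $s$ is large.

Suppose that $F$ has dimension $m$ and satisfies the requirement. Choose $\theta\in(D'^2,9)$ different from all of its squared distances. The signs of $\|F(x)-F(y)\|^2-\theta$ then determine all but at most $s^2/10$ of the $s^2$ bits.

For each of the $m+1$ signatures, these are the signs of $s^2$ quadratic polynomials in $v=2sm+1$ variables. By Warren's theorem [22], there are at most $(8es^2/v)^v$ such patterns when $v\le s^2$. Each pattern differs in at most $s^2/10$ places from at most $2^{0.47s^2}$ bit matrices. If $m$ is a sufficiently small constant times $s$, fewer than $2^{s^2}$ bit matrices are covered. □

*Remark 2:* The exceptional pairs in Theorem 7 cannot be avoided. With $s=1$, the proof of Theorem 8 gives databases that embed with distortion $D$ in dimension $O(\log N)$. Yet estimating all of their distances within a factor below 3 needs $\Omega(N)$ reference objects. A query's nearest neighbor may be among the exceptions, so we do not claim perfect recall.

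## VI. Conclusion

When a pseudo-Euclidean embedding of dimension $r$ and distortion $D\le3$ exists, $\tilde O(r/(\varepsilon^2\delta))$ reference objects suffice to reach distortion $(1+\varepsilon)D$ on all but an expected $\delta$ fraction of the pairs. In the range covered by Section V, the dependence on $r$ and $\delta$ is optimal up to logarithmic factors. The essential change from *MetricMap* is that each measured distance is treated as an interval, within which the algorithm selects a value consistent with its earlier selections.

The logarithmic factors in our bounds are large and are unlikely to be necessary. It also remains open whether fewer distance calculations suffice when each query chooses its own reference objects, a model that Theorem 8 does not cover.

## References

[1] J. T. L. Wang, X. Wang, D. Shasha, and K. Zhang, "MetricMap: An embedding technique for processing distance-based queries in metric spaces," *IEEE Trans. Syst., Man, Cybern. B*, vol. 35, 2005.

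[2] J. Kleinberg, A. Slivkins, and T. Wexler, "Triangulation and embedding using small sets of beacons," *J. ACM*, vol. 56, 2009.

[3] I. Abraham *et al.*, "Metric embeddings with relaxed guarantees," in *Proc. IEEE FOCS*, 2005.

[4] A. Gisbrecht and F.-M. Schleif, "Metric and non-metric proximity transformations at linear costs," arXiv:1411.1646, 2014.

[5] T. Park and Y. Nakatsukasa, "Randomized low-rank approximation for symmetric indefinite matrices," arXiv:2212.01127, 2022.

[6] Y. Chen, Y. Nakatsukasa, A. Narendran, and T. Park, "Nyström method for symmetric indefinite matrices," arXiv:2608.20531, 2026.

[7] P. Indyk, A. Vakilian, T. Wagner, and D. Woodruff, "Sample-optimal low-rank approximation of distance matrices," in *Proc. COLT*, 2019.

[8] S. A. Goreinov and E. E. Tyrtyshnikov, "Quasioptimality of skeleton approximation of a matrix in the Chebyshev norm," *Dokl. Math.*, vol. 83, 2011.

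[9] N. Srebro and A. Shraibman, "Rank, trace-norm and max-norm," in *Proc. COLT*, 2005.

[10] C. Deng, J. Gao, K. Lu, F. Luo, H. Sun, and C. Xin, "Neuc-MDS: Non-Euclidean multidimensional scaling through bilinear forms," in *Proc. NeurIPS*, 2024.

[11] C. Deng, J. Gao, K. Lu, F. Luo, and C. Xin, "Johnson-Lindenstrauss lemma beyond Euclidean geometry," in *Proc. NeurIPS*, 2025.

[12] N. Muravya, A. Bespalov, and A. Vozianova, "Dimension thresholds for relative-error representations of finite metrics in pseudo-Euclidean spaces," arXiv:2610.24254, 2026.

[13] A. Argyriou, T. Evgeniou, and M. Pontil, "Convex multi-task feature learning," *Mach. Learn.*, vol. 73, 2008.

[14] J. Duchi, E. Hazan, and Y. Singer, "Adaptive subgradient methods for online learning and stochastic optimization," *J. Mach. Learn. Res.*, vol. 12, 2011.

[15] E. Hazan, S. Kale, and S. Shalev-Shwartz, "Near-optimal algorithms for online matrix prediction," in *Proc. COLT*, 2012.

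[16] D. Leventhal and A. S. Lewis, "Randomized methods for linear constraints: Convergence rates and conditioning," *Math. Oper. Res.*, vol. 35, 2010.

[17] K. R. Varadarajan, "A divide-and-conquer algorithm for min-cost perfect matching in the plane," in *Proc. IEEE FOCS*, 1998.

[18] T. Lee, A. Shraibman, and R. Špalek, "A direct product theorem for discrepancy," in *Proc. IEEE Conf. Computational Complexity*, 2008.

[19] J. Bourgain, "On Lipschitz embedding of finite metric spaces in Hilbert space," *Israel J. Math.*, vol. 52, 1985.

[20] N. Linial, E. London, and Y. Rabinovich, "The geometry of graphs and some of its algorithmic applications," *Combinatorica*, vol. 15, 1995.

[21] W. B. Johnson and J. Lindenstrauss, "Extensions of Lipschitz mappings into a Hilbert space," *Contemp. Math.*, vol. 26, 1984.

[22] H. E. Warren, "Lower bounds for approximation by nonlinear manifolds," *Trans. Amer. Math. Soc.*, vol. 133, 1968.
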